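# A Primal Proof of Critical-Cone Sensitivity for Self-Consistent Wasserstein Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistent Wasserstein repair couples a projection onto a moving polyhedron with the decision induced by that projection. Its most general sensitivity theorem makes three claims. The projection is Lipschitz and piecewise affine, its directional derivative is a projection onto a critical set, and this derivative passes to a contractive equilibrium. We give a short proof of all three. The projection always takes one of finitely many affine values. Along a ray, its optimality is therefore an inequality between two quadratic polynomials in the step length. The three coefficients yield, in turn, continuity along the ray, the critical set, and the derivative. Global Lipschitz continuity follows afterward. We use no multipliers, Farkas lemma, Hoffman bound, or results from parametric programming. The resolvent formulas on a regular stratum are also proved.

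## 1 Introduction

A polyhedral projection can be differentiated before it is known to be continuous. Consider the repair map and the equilibrium studied by Anonymous (2026):

$$P(s,d):=\arg\min_{z\in\mathcal K(d)}\tfrac12\|z-s\|_W^2,\qquad \mathcal K(d):=\{z:Cz\le r+Sd\}, \tag{1}$$

$$q^\star=P(s,d^\star),\qquad d^\star=\Theta(q^\star). \tag{2}$$

We call that paper the *source*. We take its main theorem to be its Theorem 5, which differentiates both objects even when the active rows are dependent or change under perturbation. Its Theorem 4 treats a fixed active face.

The source's proof of Theorem 5 first imports piecewise affinity and Lipschitz continuity. It then extracts limits of difference quotients, uses a multiplier to show that a linear program attains its minimum, and builds recovery sequences from Hoffman's bound. We ask: *how much of this is needed once the projection is known to have only finitely many possible formulas?*

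None of it is needed. Along a ray $(s+th,d+t\eta)$, each formula is a line $a+tv$. Comparing that line with a feasible line $q+tu$ through $q=P(s,d)$ gives

$$\|a-s+t(v-h)\|_W^2\le\|q-s+t(u-h)\|_W^2. \tag{3}$$

Every vector in (3) is independent of $t$, so the inequality can be read one coefficient at a time.

The proof has three steps. First, (3) determines the projection exactly on an initial piece of every feasible ray. Second, joining these pieces gives the regularity of $P$. Third, one contraction estimate transfers the derivative to the equilibrium. Appendix A contains the complete argument. Beyond elementary linear algebra and analysis, it uses only the existence of a unique nearest point in a nonempty closed convex set and Banach's fixed-point theorem.

## 2 Related Work and Positioning

For a fixed set, the critical-cone formula goes back to Mignot (1976) and Haraux (1977). For moving right-hand sides, Yen (1995) proves Lipschitz continuity, and Lu and Robinson (2008) treat more general variational inequalities. Piecewise affinity belongs to the theory of polyhedral multifunctions and multiparametric quadratic programs (Robinson, 1981; Bemporad et al., 2002). For nonlinear programs satisfying constraint qualifications, Dempe (1993) and Ralph and Dempe (1995) obtain the directional derivative from an auxiliary quadratic program after choosing a suitable multiplier.

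The usual polyhedral route starts from the KKT conditions, which rest on Farkas' lemma. It passes to independent supporting rows and builds critical regions from primal and dual feasibility. Rutkowski (2016) details the first two steps, and Li et al. (2026) give a recent account of the route. The derivative is identified after this structure is in place. Our argument proceeds in the opposite order.

**Table 1:** Tools used to reach the derivative formula.

| Argument | KKT multipliers | Prior regularity of $P$ | Hoffman bound |
|---|:-:|:-:|:-:|
| Source, Appendix A.9 | ✓ | ✓ | ✓ |
| Critical-region route | ✓ | ✓ | – |
| This paper | – | – | – |

Several ingredients are borrowed. Lemma 1 is the basic observation behind active-set methods. The passage from a continuous selection of affine maps to a Lipschitz bound and polyhedral pieces is standard (Scholtes, 2012). That a small perturbation selects among the solutions of a linear program is an idea of Mangasarian and Meyer (1979). Lemma 3 solves the linearized equation first and then bounds a residual, as in the proof of Theorem 12 of Wachsmuth (2021). We prove everything we use from this list. Our contribution is the use of (3) to obtain continuity along rays, attainment, and the derivative together, with no prior stability result.

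## 3 Problem Setup

Let $W\succ0$, $C\in\mathbb R^{m\times N}$, $r\in\mathbb R^m$, and $S\in\mathbb R^{m\times p}$ be arbitrary. Write $\langle y,z\rangle_W=y^\top Wz$. The source's monotonicity and box constraints are rows of $C$. The map $P$ is defined on the convex set

$$\mathcal X:=\mathbb R^N\times\mathcal D_{\rm feas},\qquad \mathcal D_{\rm feas}:=\{d:\mathcal K(d)\ne\varnothing\}.$$

We measure parameters by $|(h,\eta)|:=\|h\|_W+\|\eta\|_2$.

Fix $x=(s,d)\in\mathcal X$ and $q=P(x)$, and let $I$ be the set of all rows active at $q$. Define

$$\mathcal T(\eta):=\{u:C_Iu\le S_I\eta\},\qquad \mathcal C(\eta):=\arg\min_{u\in\mathcal T(\eta)}\langle q-s,u\rangle_W. \tag{4}$$

Both sets are closed and convex. The rows in $I$ are tight and the others have positive slack, so

$$\begin{aligned}u\in\mathcal T(\eta)&\iff q+tu\in\mathcal K(d+t\eta)\ \text{ for some }t>0\\&\iff q+tu\in\mathcal K(d+t\eta)\ \text{ for all small }t>0.\end{aligned} \tag{5}$$

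A direction $(h,\eta)$ is *admissible* if $\mathcal T(\eta)\neq\varnothing$. By (5), this holds exactly when $d+t\eta\in\mathcal D_{\rm feas}$ for some $t>0$. The source also asks for a feasible approximating sequence of decisions, which (5) supplies automatically.

The *Hadamard directional derivative* $f'(x;\xi)$ is the limit of $[f(x+t\xi')-f(x)]/t$ as $t\downarrow0$ and $\xi'\to\xi$, with $x+t\xi'$ in the domain of $f$. Finally, put $T_s(d):=\Theta(P(s,d))$.

## 4 Sensitivity across Active-Set Changes

**Theorem 1 (Directional sensitivity; Theorem 5 of the source).**

**(a)** *The map $P$ is Lipschitz on $\mathcal X$. The set $\mathcal X$ is a finite union of polyhedra, and $P$ is affine on each of them.*

**(b)** *For every $(s,d)\in\mathcal X$ and every admissible $(h,\eta)$, the set $\mathcal C(\eta)$ is nonempty. The Hadamard directional derivative exists and is the unique minimizer*

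$$P'((s,d);(h,\eta))=\arg\min_{v\in\mathcal C(\eta)}\tfrac12\|v-h\|_W^2. \tag{6}$$

**(c)** *Let $(q^\star,d^\star)$ satisfy (2), with $\Theta$ differentiable at $q^\star$. Suppose there are neighborhoods $\mathcal S$ of $s$ and $\mathcal U$ of $d^\star$, and a constant $\gamma<1$, such that $T_{\tilde s}$ is a $\gamma$-contraction of $\mathcal U$ into itself for every $\tilde s\in\mathcal S$. Then, for $\tilde s$ near $s$, there is a unique equilibrium with decision in $\mathcal U$. This branch is Hadamard directionally differentiable at $s$. Its derivatives $v_h=q^{\star\prime}(s;h)$ and $\delta_h=d^{\star\prime}(s;h)$ form the unique solution of*

$$v_h=P'((s,d^\star);(h,\delta_h)),\qquad \delta_h=D\Theta(q^\star)[v_h]. \tag{7}$$

No rank condition, Slater point, or strict complementarity is assumed. Part (a) gives a global Lipschitz bound, although the source's statement asks only for a local one. The proof rests on three lemmas.

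### 4.1 Finitely many formulas

For each set $E$ of rows, define an affine map on all of $\mathbb R^N\times\mathbb R^p$ by

$$F_E(s,d):=s-W^{-1}C_E^\top M_E^\dagger(C_Es-r_E-S_Ed),\qquad M_E:=C_EW^{-1}C_E^\top. \tag{8}$$

Here $\dagger$ denotes the pseudoinverse, and $F_\varnothing(s,d)=s$. Let $L$ be the largest operator norm, from $|\cdot|$ to $\|\cdot\|_W$, of the linear parts of these finitely many maps.

**Lemma 1 (Affine candidates).** *If $E$ is the active set at $P(x)$, then $P(x)=F_E(x)$.*

We never need to determine where a given candidate is optimal. This is why multipliers do not appear.

### 4.2 One inequality along a ray

**Lemma 2 (Exact ray formula).** *Let $\xi=(h,\eta)$ be admissible at $x\in\mathcal X$. Then $\mathcal C(\eta)\ne\varnothing$. Its point $v$ nearest to $h$ in the $W$-norm satisfies $\|v\|_W\le L|\xi|$ and*

$$P(x+t\xi)=P(x)+tv\qquad\text{for all small }t\ge0. \tag{9}$$

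This is the central step. The constant term of (3) forces $a=q$, the linear term puts $v$ in $\mathcal C(\eta)$, and the quadratic term makes $v$ nearest to $h$.

### 4.3 Closing the loop

**Lemma 3 (Differentiating a contraction).** *Let $G$ be an $\mathbb R^p$-valued map defined near $(s,d^\star)$, with $G(s,d^\star)=d^\star$. Suppose $G$ is continuous and Hadamard directionally differentiable at that point, with derivative $G'(h,\delta)$. Suppose also that, near that point, $G$ is $\gamma$-Lipschitz in its second argument for some $\gamma<1$.*

*Let $Z$ be a sufficiently small closed ball about $d^\star$. For $\tilde s$ near $s$, the map $G(\tilde s,\cdot)$ has exactly one fixed point $d^\star(\tilde s)$ in $Z$. The Hadamard derivative $d^{\star\prime}(s;h)$ exists and is the unique solution of $\delta=G'(h,\delta)$.*

## 5 Sensitivity on a Regular Stratum

An equilibrium lies on a *regular stratum* if, for all nearby parameters, the active equalities are equivalent to those indexed by one fixed set $E$ of independent rows. Then $P=F_E$ locally, and its partial derivatives are

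$$A_s=\mathrm{Id}-W^{-1}C_E^\top M_E^{-1}C_E,\qquad A_d=W^{-1}C_E^\top M_E^{-1}S_E.$$

In this section $\Theta$ is $C^1$ near $q^\star$, as the source's use of the implicit-function theorem requires. Set $H=D\Theta(q^\star)$, $B=HA_s$, $J=HA_d$, and $\widetilde B=BW^{-1/2}$.

**Theorem 2 (Resolvent sensitivity; Theorem 4 of the source).** *On a regular stratum, suppose $R:=(\mathrm{Id}-J)^{-1}$ exists. Then the local equilibrium branch is differentiable, with*

$$D_sd^\star=RB,\qquad D_sq^\star=A_s+A_dRB,\qquad \mathrm{Sens}_d:=\|D_sd^\star\|_{W\to2}=\|R\widetilde B\|_2. \tag{10}$$

*If $\widetilde B$ has full row rank, then*

$$\sigma_{\min}(\widetilde B)\|R\|_2\le\mathrm{Sens}_d\le\|\widetilde B\|_2\|R\|_2. \tag{11}$$

*If $p=1$ and $J=\chi$, then*

$$\mathrm{Sens}_d=\frac{\|\widetilde B\|_2}{|1-\chi|},\qquad \|D_sq^\star-A_s\|_{W\to W}=\frac{\|W^{1/2}A_d\|_2\|\widetilde B\|_2}{|1-\chi|}. \tag{12}$$

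Here $T_s$ need not be a contraction. Lemma 3 applies after the equilibrium equation is preconditioned by $R$, as in the classical proof of the implicit-function theorem.

## 6 Conclusion

The sensitivity of a polyhedral repair follows from a finite list of affine formulas and the optimality of the projection. Along a ray, these two facts reduce the problem to comparing quadratic polynomials. That comparison gives the critical-set formula first and the regularity of the projection second. One residual estimate then gives the derivative of the equilibrium.

## Limitations

The simplification concerns Theorem 1. The source's proof of the regular-stratum result is already short, and we include Theorem 2 to cover both sensitivity statements. We do not revisit the source's residual identity or its existence and global uniqueness theorems. Like the source, we keep $C$ and $W$ fixed. If they vary, the candidates (8) are no longer affine.

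## A Complete Proofs

### A.1 Proof of Lemma 1

Rows outside $E$ remain slack near $P(x)$. Hence $P(x)$ is a local minimizer of $\|z-s\|_W^2$ on the affine space $\{z:C_Ez=r_E+S_Ed\}$. By convexity it is the global minimizer there, and (8) is the least-squares formula for that minimizer. □

### A.2 Proof of Lemma 2

By (5), $x+t\xi\in\mathcal X$ for small $t>0$. Call a set of rows *recurrent* if it is the active set at $P(x+t\xi)$ along some sequence $t\downarrow0$. There are finitely many sets of rows, so the active set is recurrent for every sufficiently small $t>0$.

Fix a recurrent set $E$ and its sequence, and write $F_E(x+t\xi)=a+tv$. Then $\|v\|_W\le L|\xi|$. By Lemma 1, along the sequence $a+tv$ is the point of $\mathcal K(d+t\eta)$ nearest to $s+th$. For each $u\in\mathcal T(\eta)$, (5) makes $q+tu$ a competitor for small $t$. Thus, eventually along the sequence,

$$\|a-s+t(v-h)\|_W^2\le\|q-s+t(u-h)\|_W^2.$$

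*Constant term.* Letting $t\downarrow0$ in this inequality and in $C(a+tv)\le r+S(d+t\eta)$ gives $\|a-s\|_W\le\|q-s\|_W$ and $a\in\mathcal K(d)$. Hence $a=q$, and $v\in\mathcal T(\eta)$ by (5). After expanding, cancelling, and dividing by $t$, the inequality becomes

$$2\langle q-s,v\rangle_W+t\|v-h\|_W^2\le2\langle q-s,u\rangle_W+t\|u-h\|_W^2. \tag{13}$$

*Linear term.* Letting $t\downarrow0$ in (13), for each $u\in\mathcal T(\eta)$, gives $v\in\mathcal C(\eta)$.

*Quadratic term.* For $u\in\mathcal C(\eta)$, the two inner products in (13) are equal. Hence $\|v-h\|_W\le\|u-h\|_W$.

So $v$ is the unique point of $\mathcal C(\eta)$ nearest to $h$. Every recurrent set therefore gives the same line $q+tv$, which proves (9). □

### A.3 Proof of Lemma 3

Let $Z$ have radius $\rho$. The contraction $G(\tilde s,\cdot)$ maps $Z$ into itself once $\|G(\tilde s,d^\star)-d^\star\|_2\le(1-\gamma)\rho$. This holds for $\tilde s$ near $s$, so Banach's theorem gives the unique fixed point $d^\star(\tilde s)\in Z$.

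The Lipschitz bound passes to the limit of the quotients $[G(s+th,d^\star+t\delta)-d^\star]/t$. Thus $G'(h,\cdot)$ is a $\gamma$-contraction of $\mathbb R^p$ and has a unique fixed point $\delta$.

Take any $s_t=s+th+o(t)$ and put $d_t=d^\star+t\delta$. Hadamard differentiability gives $G(s_t,d_t)=d_t+o(t)$, so

$$\|d^\star(s_t)-d_t\|_2\le\gamma\|d^\star(s_t)-d_t\|_2+o(t). \tag{14}$$

Hence $d^\star(s_t)=d^\star+t\delta+o(t)$. □

### A.4 Proof of Theorem 1

**(a)** Let $x,y\in\mathcal X$ and $\varphi(t)=P(x+t(y-x))$ for $t\in[0,1]$. At each point of this segment, the directions toward its endpoints are admissible. By Lemma 2, each $t$ has a neighborhood in $[0,1]$ on which $\varphi$ is continuous and affine on either side of $t$, with slopes of norm at most $L|y-x|$. Finitely many such neighborhoods cover $[0,1]$, so

$$\|P(y)-P(x)\|_W\le L|y-x|. \tag{15}$$

Thus $P$ is a continuous selection of the affine maps $F_E$. To obtain polyhedral pieces, partition the parameter space by the signs $(-,0,+)$ of all entries of the affine maps

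$$F_E(s,d)-F_{E'}(s,d),\qquad CF_E(s,d)-r-Sd,$$

over all $E$ and $E'$. There are finitely many cells, and each is convex with polyhedral closure. By Lemma 1, $(s,d)\in\mathcal X$ exactly when some $F_E(s,d)$ lies in $\mathcal K(d)$. So $\mathcal X$ is closed and is a union of cells. On a cell, any two candidates agree everywhere or nowhere. By continuity and connectedness, $P$ equals a single candidate on each cell in $\mathcal X$, and hence on its closure.

**(b)** Let $\xi=(h,\eta)$, and let $v$ be given by Lemma 2. For small $t>0$ with $x+t\xi'\in\mathcal X$, (9) and (15) give

$$\left\|\frac{P(x+t\xi')-P(x)}{t}-v\right\|_W=\frac{\|P(x+t\xi')-P(x+t\xi)\|_W}{t}\le L|\xi'-\xi|.$$

Letting $\xi'\to\xi$ proves (6).

**(c)** Since $T_s$ is defined on $\mathcal U$, we have $\mathcal U\subseteq\mathcal D_{\rm feas}$, so every direction is admissible at $(s,d^\star)$. By (a), (b), and differentiability of $\Theta$ at $q^\star$, the map $G=\Theta\circ P$ satisfies the hypotheses of Lemma 3, with

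$$G'(h,\delta)=D\Theta(q^\star)\big[P'((s,d^\star);(h,\delta))\big].$$

The lemma gives the branch $d^\star(\cdot)$ and its derivative $\delta_h$. Contraction excludes any other fixed point in $\mathcal U$. Applying (b) to $q^\star(\tilde s)=P(\tilde s,d^\star(\tilde s))$ gives $v_h$ and proves (7). □

**Relative neighborhoods.** Part (c) also holds if $\mathcal U$ is only a neighborhood relative to a closed convex set $\mathcal D\subseteq\mathcal D_{\rm feas}$. Uniqueness in (7) is then understood within the closed cone

$$\Lambda=\{\delta:\operatorname{dist}(d^\star+t\delta,\mathcal D)=o(t)\}.$$

In A.3, replace $Z$ by $Z\cap\mathcal D$, which is invariant because $T_{\tilde s}(\mathcal U)\subseteq\mathcal D$. For $\delta\in\Lambda$, choose $d_t=d^\star+t\delta+o(t)$ in $\mathcal D$. The quotients $[P(s,d_t)-q^\star]/t$ are bounded by (15), and any cluster point lies in $\mathcal T(\delta)$. Hence $(h,\delta)$ is admissible, and (b) gives

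$$T_{s_t}(d_t)=d^\star+tG'(h,\delta)+o(t).$$

The left side lies in $\mathcal D$, so $G'(h,\cdot)$ maps $\Lambda$ into itself. Comparing two such paths shows that it is a $\gamma$-contraction there. At its fixed point, (14) applies unchanged.

### A.5 Proof of Theorem 2

Set $G(\tilde s,d)=d+R\,(T_{\tilde s}(d)-d)$. Its fixed points in $d$ are those of $T_{\tilde s}$. It is $C^1$ near $(s,d^\star)$, and at that point

$$D_dG=\mathrm{Id}+R(J-\mathrm{Id})=0,\qquad D_sG=RB.$$

So $G$ is locally $\tfrac12$-Lipschitz in $d$, and Lemma 3 gives a locally unique branch with $d^{\star\prime}(s;h)=RBh$. In finite dimensions, a linear Hadamard derivative is a Fréchet derivative. The same argument applies at nearby points of the branch, since invertibility of $\mathrm{Id}-J$ persists. The chain rule gives $D_sq^\star$, and substituting $h=W^{-1/2}z$ gives the norm in (10).

The upper bound in (11) is submultiplicativity. If $\widetilde B$ has full row rank, then $\widetilde B\widetilde B^\dagger=\mathrm{Id}$, so

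$$\|R\|_2=\|R\widetilde B\widetilde B^\dagger\|_2\le\|R\widetilde B\|_2/\sigma_{\min}(\widetilde B).$$

For $p=1$, we have $R=1/(1-\chi)$. The matrix $W^{1/2}A_d\widetilde B$ is a column times a row, so its norm is the product of their norms. This gives (12). □
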